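# HOW MANY FILTERS DOES IT TAKE TO CONTROL A SYMMETRIC LINEAR DYNAMICAL SYSTEM?

Claude

*Autonomous unpublished manuscript*

## Abstract

The responses of all symmetric linear dynamical systems over $T$ steps can be represented to accuracy $\varepsilon$ by $\mathrm{polylog}(T/\varepsilon)$ fixed filters. We ask how many fixed filters are needed to represent their $\varepsilon$-optimal *controls*. With bounded inputs and a long horizon, the answer is $\tilde\Theta(1/\varepsilon)$, already for systems with two inputs. With $n$ unconstrained inputs it is $\tilde\Theta(\min\{1/\varepsilon,\sqrt{n/\varepsilon},\sqrt T\})$, and at high accuracy we determine it up to a constant factor. Low-degree polynomials attain all the upper bounds, with no assumption on controllability, stability margin or hidden dimension.

## 1 Introduction

Wave filtering (Hazan et al., 2017) replaces an unknown symmetric linear dynamical system (LDS) by a few coefficients in a basis that does not depend on the system. Arora et al. (2018) use it to learn such a system from few rollouts, and then plan by convex programming.

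Their method compresses the model but not the plan. Each input channel is modeled by polylogarithmically many filters, yet the planner still optimizes over all $T$ of its values. The optimal control is determined by the compressed model, so one might expect it to lie near the span of the wave filters, or of some equally small family.

We show that no such family exists, and we find how large a family has to be. Symmetry makes the poles of a system real but leaves its zeros free. An optimal control can oscillate at the frequency of a zero for the entire horizon, and a fixed basis must be ready for every frequency at which this is profitable.

### 1.1 Our results

Fix $N$ filters in $\mathbb R^T$, and require each input channel to be a linear combination of them. The coefficients may depend arbitrarily on the system. We want the least $N$ for which this restriction raises the optimal average cost by at most $\varepsilon$, for every symmetric LDS of bounded norm.

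| Task | Filters necessary | Filters sufficient |
|---|---|---|
| Prediction (Hazan et al., 2017) | – | $\mathrm{polylog}(T/\varepsilon)$ |
| Planning (Arora et al., 2018) | – | $T$ |
| **Bounded inputs**, $n\ge2$ | $\min\{1/\varepsilon,\sqrt T\}$ | $\varepsilon^{-1}\log(T/\varepsilon)$ |
| **Free inputs** | $\min\{1/\varepsilon,\sqrt{n/\varepsilon},\sqrt T\}$ | the same, times $\mathrm{polylog}(T/\varepsilon)$ |
| **Free inputs**, $\varepsilon\le1/\mathrm{poly}(T)$ | $\min\{T,\sqrt{T\log(1/\varepsilon)}\}$ | the same |

Table 1: Filters per channel, up to constant factors. The last three rows are proved here.

**Theorem 1.1** (Filters for control; informal)**.** *For the program of Arora et al. with $n\ge2$ inputs and $T\ge\varepsilon^{-2}$, $\tilde\Theta(1/\varepsilon)$ filters are necessary and sufficient. For unconstrained linear-quadratic control the number is $\tilde\Theta(\min\{1/\varepsilon,\sqrt{n/\varepsilon},\sqrt T\})$. In both cases it suffices to use controls that are polynomials on the even steps and on the odd steps.*

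Here $\tilde\Theta$ hides powers of $\log(T/\varepsilon)$. Using too few filters is expensive. For any $\mathrm{polylog}(T)$ filters, wave filters included, there is a single-input system with three states whose optimal *total* cost is $O(1)$, while every control in their span costs at least $T/\mathrm{polylog}(T)$.

### 1.2 Related work

**Spectral control.** Brahmbhatt et al. (2025a,b) build controllers from polylogarithmically many fixed filters. They compete with policies whose *closed-loop* spectrum is real. Our hard systems all have the same free response, so our lower bounds also cover controllers that convolve this response with fixed filters. Thus, for marginally stable plants, symmetry cannot replace their closed-loop assumption. Ran-Milo et al. (2026) prove a filter-count lower bound for prediction.

**Parametrized inputs.** Restricting inputs to a subspace is standard in predictive control (Cagienard et al., 2007; Muehlebach & D'Andrea, 2016). The closest upper bounds we know are convergence rates for polynomial discretizations (Hager et al., 2018; Schmitz et al., 2024). Their constants depend on the problem or on the regularity of its solution. Ours are uniform over the class, and come with lower bounds against every basis.

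**Kolmogorov widths.** Unger & Gugercin (2019) relate the widths of an LDS to its Hankel singular values. Kleikamp et al. (2026) show that optimal terminal adjoints inherit slow width decay from a family of targets. In our setting the data are highly compressible, and the slow decay is created by the optimization.

**Techniques.** Several ingredients are classical. Lemma 3.1 compares a minimizer with its translates, as in Nirenberg's difference-quotient method. Lemma 3.2 is a Bernstein-ellipse estimate. Lemma 3.3 combines displacement structure (Kailath et al., 1979) with Szegő-type telescoping of determinants. Lemma 3.4 uses Hahn polynomials and the state–costate identity of turnpike theory (Porretta & Zuazua, 2013). Its rate parallels the one for approximating a single exponential (Sachdeva & Vishnoi, 2014). The lower bounds exploit the attraction of optimal closed-loop poles to plant zeros (Kwakernaak & Sivan, 1972).

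## 2 Statement of main theorems

Throughout, $T\ge4$ is even, $0\le t<T$, and $0<\varepsilon\le1$. Matrix norms are operator norms, and all implied constants are absolute. We put $\Lambda=c_0\log(T/\varepsilon)$ for a sufficiently large constant $c_0$.

**Definition 2.1** (Normalized symmetric LDS)**.** *An LDS with inputs $x_t\in\mathbb R^n$ has dynamics and total cost*
$$h_{t+1}=Ah_t+Bx_t,\qquad y_t=Ch_t+Dx_t,\qquad J(x)=\sum_t\left(y_t^\top Qy_t+x_t^\top Rx_t\right).$$
*It is normalized symmetric if $A=A^\top$, $0\preceq Q,R\preceq I$, each of $A,B,C,D,h_0$ has norm at most $1$, and $\sum_\alpha\|CP_\alpha h_0\|\le1$, where $P_\alpha$ are the spectral projections of $A$.*

The last sum is at most $\|C\|_F\|h_0\|$, so the Frobenius normalization of Arora et al. implies ours when $\|h_0\|\le1$. Their output noise adds a constant to the expected cost, and we omit it.

We consider two problems. The **bounded problem** is theirs: minimize $J$ over
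$$\mathcal X=\{x:\ \|x_t\|\le1\text{ for all }t,\ \ \|x\|_2\le L\},$$
where $L>0$ is part of the instance. In the **free problem**, $R=I$ and $\mathcal X=\mathbb R^{nT}$.

**Definition 2.2** (Universal filters)**.** *For a subspace $V\subseteq\mathbb R^T$, let $V^n$ be the controls with every channel in $V$. Call $V$ $\varepsilon$-universal if every normalized symmetric instance with $n$ inputs satisfies*
$$\min_{x\in\mathcal X\cap V^n}\frac{J(x)}T\le\min_{x\in\mathcal X}\frac{J(x)}T+\varepsilon.$$
*Let $N_{\rm bd}$ and $N_{\rm free}$ be the least dimensions of such a subspace for the two problems.*

In the lower bounds below, $T$ and $1/\varepsilon$ exceed an absolute constant.

**Theorem 2.3** (Bounded inputs)**.** *For all $n$, $N_{\rm bd}=O(\Lambda/\varepsilon)$. For $n\ge2$, $N_{\rm bd}=\Omega(\min\{1/\varepsilon,\sqrt T\})$.*

**Theorem 2.4** (Free inputs)**.** *For all $n$,*
$$\min\Big\{\frac1\varepsilon,\sqrt{\frac n\varepsilon},\sqrt T\Big\}\ \lesssim\ N_{\rm free}\ \lesssim\ \min\Big\{\frac\Lambda\varepsilon,\ \Lambda^{7/2}\sqrt{\frac n\varepsilon},\ \sqrt{T\Lambda}\Big\}.$$
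*Moreover, there is a constant $c_*$ such that $N_{\rm free}=\Theta(\min\{T,\sqrt{T\log(1/\varepsilon)}\})$ whenever $\varepsilon\le T^{-c_*}$.*

All the upper bounds are attained by the spaces
$$\mathcal P_N=\{p(t)+(-1)^tq(t):\ \deg p,\deg q\le N\}.$$
In particular, the bounded problem can be solved to accuracy $\varepsilon$ with $O(n\Lambda/\varepsilon)$ variables instead of $nT$, whatever $L$ is.

**Notation for the upper bounds.** Absorb $Q^{1/2}$ into $C$ and $D$, and merge consecutive pairs of steps. The merged system has matrices
$$A^2,\qquad[AB\ \ B],\qquad\begin{bmatrix}C\\CA\end{bmatrix},\qquad\begin{bmatrix}D&0\\CB&D\end{bmatrix}.$$
Its polynomial controls of degree $N$ lie in $\mathcal P_N^n$, and $T$ and $n$ change by factors of two. It therefore suffices to find polynomial controls with excess cost $O(\varepsilon T)$ when $0\preceq A\preceq I$ and $\|B\|,\|C\|,\|D\|\le2$.

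Let $S$ be the delay operator: $(Sx)_t=x_{t-1}$ and $(Sx)_0=0$. The set $\mathcal X$ is convex, and $S\mathcal X\subseteq\mathcal X$. Write the sequence $(y_t,R^{1/2}x_t)_t$ as $Gx+z$, so that $J(x)=\|Gx+z\|^2$. The map $G$ commutes with $S$ and has norm $O(T)$. The free response is
$$z_t=\sum_{\alpha\in[0,1]}\alpha^tv_\alpha,\qquad\sum_\alpha\|v_\alpha\|\le\nu,\tag{1}$$
with $\nu=2$. Let $x^*$ be a minimizer and put $w=Gx^*+z$. In both problems $\|x^*\|\le2\sqrt T$. First-order optimality gives
$$J(x)-J(x^*)\ge\|G(x-x^*)\|^2\qquad(x\in\mathcal X),\tag{2}$$
with equality in the free problem.

A control perturbation of norm $T^{O(1)}e^{-\Lambda}$ is called *negligible*. It changes a cost of size $O(T)$ by $O(\varepsilon T)$. A sequence is *$\tau$-localized* if it vanishes for $\tau<t<T-\tau$. Finally, for an integer $\ell\ge1$, let
$$K_\ell=\sum_{s=0}^{2\ell}k_sS^s,\qquad k_s\propto e^{-\Lambda(s-\ell)^2/\ell^2},\qquad\sum_sk_s=1.$$
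This is an average of delays, with mean delay $\ell$.

## 3 Proof of main theorems

The theorems follow from five lemmas, proved in Subsections 3.1–3.4, and from Appendix A.

**Lemma 3.1** (Cost of delay)**.** *For any $z$ of the form (1) and any integer $s\ge0$, we have $J(S^sx^*)-J(x^*)\le12\nu^2s$. Also $\|w_{T-1}\|^2\le12\nu^2$.*

**Lemma 3.2** (Smoothing)**.** *If $\xi$ is $\tau$-localized and $\ell\le\min\{\tau,T\}$, then $K_\ell\xi$ is within $T^{O(1)}e^{-\Lambda}\|\xi\|$ of a polynomial of degree $O(\Lambda\sqrt{T\tau}/\ell)$.*

**Lemma 3.3** (Localization)**.** *There is $E=\Theta(n\log^3T)$, $E\ge1$, with the following property. In the free problem, for every integer $\tau\ge E$, some $2\tau$-localized $\xi^\tau$ satisfies*
$$\|G((1-S)x^*-\xi^\tau)\|^2=O(E/\tau).$$

**Lemma 3.4** (Regularity)**.** *In the free problem, $x^*$ differs negligibly from a polynomial of degree $O(\sqrt{T\Lambda})$.*

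**Lemma 3.5** (Hard systems)**.** *There is a constant $c>0$ such that the following holds for every $V$ with $M:=4(\dim V+1)\le c\sqrt T$.*

1. *In some normalized bounded instance with two inputs and six states, every feasible $x\in V^2$ has excess cost $\Omega(T/M)$.*
2. *Let $k=\min\{n,M/2\}$. In some normalized free instance with $n$ inputs and $3k$ states, the optimal cost is $O(k)$ and every $x\in V^n$ has excess cost $\Omega(kT/M^2)$.*

*Proof of Theorem 2.3.* The lower bound follows from Lemma 3.5(1), after adding inputs that have no effect.

For the upper bound assume $\varepsilon T\ge1$, since otherwise all of $\mathbb R^T$ is allowed. Put $\ell=\lceil\varepsilon T\rceil$. By convexity and Lemma 3.1, $K_\ell x^*$ is feasible and has excess cost $O(\ell)$. Lemma 3.2 with $\tau=T$ gives a polynomial $\tilde x$ of degree $O(\Lambda/\varepsilon)$ within $\delta\|x^*\|$ of it, where $\delta=T^{O(1)}e^{-\Lambda}$. Then $\tilde x/(1+2\delta\sqrt T)$ is feasible and differs negligibly from $K_\ell x^*$. □

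*Proof of Theorem 2.4.* The lower bounds follow from Lemma 3.5(2) and Appendix A. The preceding proof gives the upper bound $\Lambda/\varepsilon$, and Lemma 3.4 gives $\sqrt{T\Lambda}$. The latter implies the middle bound when $\varepsilon T<1$, so assume $\varepsilon T\ge1$.

Put $\ell_j=2^j\lceil\varepsilon T\rceil$ for $0\le j\le m$, where $T/2<\ell_m\le T$. Let $\bar K_j=K_{\ell_0}\cdots K_{\ell_j}$. The polynomial $(1-K_\ell)/(1-S)$ has nonnegative coefficients with sum $\ell$. Hence
$$\bar K_j-\bar K_{j+1}=K_{\ell_j}f_j(S)(1-S),$$
where $f_j$ has degree at most $6\ell_j$ and nonnegative coefficients with sum $2\ell_j$. Telescoping,
$$K_{\ell_0}x^*=\bar K_mx^*+\sum_{j<m}K_{\ell_j}f_j(S)(1-S)x^*.$$

In the $j$-th term, replace $(1-S)x^*$ by $\xi^{\tau_j}$, where $\tau_j=\lceil E\Lambda^2\ell_j^2/\ell_0\rceil$. By Lemma 3.3, the image of that term under $G$ moves by $O(\ell_j\sqrt{E/\tau_j})=O(\sqrt{\ell_0}/\Lambda)$. There are $O(\Lambda)$ terms. By Lemma 3.1 and equality in (2), the new control has excess cost $O(\ell_0)=O(\varepsilon T)$.

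Each $f_j(S)\xi^{\tau_j}$ is $8\tau_j$-localized. It has norm $O(T)$, because $\|\xi^{\tau_j}\|\le\|G\xi^{\tau_j}\|=O(1)$. By Lemma 3.2, the new $j$-th term differs negligibly from a polynomial of degree
$$O(\Lambda\sqrt{T\tau_j}/\ell_j)=O(\Lambda^2\sqrt{E/\varepsilon})=O(\Lambda^{7/2}\sqrt{n/\varepsilon}).$$
For the remaining term $\bar K_mx^*$, degree $O(\Lambda)$ suffices. □

### 3.1 Delaying and smoothing a control

*Proof of Lemma 3.1.* Let $\mu^2=\max_{1\le s\le T}\frac1s\sum_{t<s}\|w_t\|^2$. We bound the cost of delay in terms of $\mu$, and then $\mu$ in terms of that cost.

We have $\sum_{t<s}\|w_t\|\le\mu s$ for all $s$. Summation by parts therefore gives $\sum_t\alpha^t(1-\alpha^s)\|w_t\|\le\mu s$ for every $\alpha\in[0,1]$. Thus
$$\langle S^sw,z-S^sz\rangle=\sum_{t<T-s}\langle w_t,z_{t+s}-z_t\rangle\le\nu\mu s.$$
A single mode satisfies $\|(1-S^s)(\alpha^t)_t\|^2\le2(1-\alpha^s)/(1-\alpha^2)\le2s$, with $\alpha=1$ following by continuity. So $\|z-S^sz\|^2\le2\nu^2s$. Since $GS^sx^*+z=S^sw+(z-S^sz)$,
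$$J(S^sx^*)-J(x^*)\le2\nu(\mu+\nu)s-\sum_{t\ge T-s}\|w_t\|^2.\tag{3}$$

By (2), the left side is at least $\|(1-S^s)Gx^*\|^2\ge\sum_{t<s}\|w_t-z_t\|^2$. Hence $\mu\le\nu+\sqrt{2\nu(\mu+\nu)}$, which forces $\mu\le5\nu$. Both claims now follow from (3), whose left side is nonnegative. □

*Proof of Lemma 3.2.* We may assume $\tau\le T$. The normalizing constant of $K_\ell$ is at least $1$, and the Gaussian tails omitted from $K_\ell$ are below $e^{-\Lambda}$. So, up to the allowed error, $K_\ell\xi$ is a combination of at most $T$ Gaussians
$$g(t)=e^{-\Lambda(t-u)^2/\ell^2},\qquad u\le2\tau\ \text{ or }\ u\ge T-\tau,$$
with coefficients of norm at most $\|\xi\|$. By the reflection $t\mapsto T-t$, it suffices to treat $u\le2\tau$.

Substitute $t=T\sin^2(\theta/2)$, and let $|\operatorname{Im}\theta|\le b:=\ell/\sqrt{T\tau}\in[1/T,1]$. Write $\sqrt T\sin(\theta/2)=p+iq$, so that $|q|\le\ell/\sqrt\tau$. With $X=p^2-q^2-u$,
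$$-\operatorname{Re}(t-u)^2=4q^2(X+q^2+u)-X^2\le8q^4+4q^2u\le16\ell^2.$$
Thus $|g|\le e^{16\Lambda}$ on the strip, and the $j$-th cosine coefficient of $g$ is at most $2e^{16\Lambda-bj}$. Each $\cos j\theta$ is a polynomial of degree $j$ in $t$. Truncating at $j=\lceil17\Lambda/b\rceil$ leaves uniform error at most $2Te^{-\Lambda}$ on $[0,T]$. □

### 3.2 Localizing the oscillations

*Proof of Lemma 3.3.* Assume $\tau<T$, since otherwise every sequence is $2\tau$-localized. Let $g_0,g_1,\dots$ be the impulse response of $G$, and put $\theta=e^{E/\tau}=1+O(E/\tau)$. We use the following fact twice: if $0\prec X\preceq Y$ and $\det Y\le\theta\det X$, then $Y\preceq\theta X$.

**Step 1: a good cutoff time.** Consider inputs supported on the first $j$ steps. Let $\Gamma_j\succeq I$ be the Gram matrix of the first $j$ steps of their response, and $\Gamma_j^+$ that of the first $j+T$ steps. Then $\Gamma_\tau^+=\Gamma_\tau+H^\top H$, where $H$ has blocks $CA^uA^{\tau-1-s}B$ for $u<T$ and $s<\tau$.

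All the sequences $(\alpha^s)_{s<T}$, $\alpha\in[0,1]$, are uniformly within $T^{-3}$ of one space of dimension $O(\log^2T)$. Indeed, $|\alpha^s|\le1$ for $\operatorname{Re}s>0$, so the Taylor series about the midpoint of each dyadic interval converges there at rate $3^{-k}$. Apply this approximation to the eigenvalues in $A^{\tau-1-s}$. It shows that $H$ is within $O(T^{-2})$ of a matrix of rank $O(n\log^2T)$. Also $H$ has norm $O(T)$ and at most $nT$ columns. So, for a suitable $E=\Theta(n\log^3T)$,
$$\log\frac{\det\Gamma_\tau^+}{\det\Gamma_\tau}\le\log\det(I+H^\top H)\le E.$$

Let $\Phi_j$ and $\Psi_j$ be the Schur complements of $\Gamma_j$ and $\Gamma_j^+$ onto the first input block. As quadratic forms, they give the least energy compatible with a prescribed first input. Hence $\Phi_j\preceq\Phi_T\preceq\Psi_j$ for $j\le T$.

By time invariance, deleting the first block row and column of $\Gamma_j$ or $\Gamma_j^+$ leaves $\Gamma_{j-1}$ or $\Gamma_{j-1}^+$. Therefore $\det\Gamma_\tau=\prod_{j=1}^\tau\det\Phi_j$ and $\det\Gamma_\tau^+=\prod_{j=1}^\tau\det\Psi_j$. We can thus fix $1\le j\le\tau$ with
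$$\det\Phi_T\le\det\Psi_j\le\theta\det\Phi_j,\qquad\text{and hence}\qquad\Psi_j\preceq\theta\Phi_T.\tag{4}$$

**Step 2: reduction to the endpoints.** The minimizer is linear in $z$. By the triangle inequality we may take $z_t=\alpha^tv$ with $\|v\|=1$. Put
$$\xi=(1-\alpha S)x^*,\qquad\eta=\alpha w_{T-1}.$$
Since $\|Gx^*\|\le\|z\|$, we have $(1-\alpha)\|Gx^*\|\le\sqrt{1-\alpha}$. With Lemma 3.1 and (2), this gives $\|G\xi\|,\|\eta\|=O(1)$.

Give the inputs the inner product $\langle G\cdot,G\cdot\rangle$. Let $Y_i$ be the inputs supported on the last $i$ steps, and let $\pi_i$ be the projection of $\xi$ onto $Y_i$. The vector $w$ is orthogonal to the range of $G$, so in particular $g_0^\top\eta=0$. Also $G\xi=(1-\alpha S)w-(v,0,\dots,0)$. For $b=Sb'\in Y_{T-1}$ we get
$$\langle G\xi,Gb\rangle=-\alpha\langle Sw,SGb'\rangle=\langle\eta,(Gb')_{T-1}\rangle=\eta^\top\sum_{s=1}^{T-1}g_sb_{T-s}.\tag{5}$$

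**Step 3: the initial part.** The input $\xi'=\xi-\pi_{T-1}$ has the least energy among inputs starting with $\xi_0$. Thus $\|G\xi'\|^2=\xi_0^\top\Phi_T\xi_0$. By (4), some $b$ supported on the first $j$ steps has $b_0=\xi_0$ and $\|Gb\|^2\le\theta\|G\xi'\|^2$. The difference $b-\xi'$ lies in $Y_{T-1}$ and so is orthogonal to $\xi'$. Hence
$$\|G(b-\xi')\|^2\le(\theta-1)\|G\xi'\|^2=O(E/\tau).$$

**Step 4: the terminal part.** Let $\Pi$ be the orthogonal projection onto $\ker g_0^\top$. Put
$$r_i=\Pi[g_i\ \cdots\ g_1],\qquad\Xi_i=I+r_i\Gamma_i^{-1}r_i^\top,\qquad\Xi_0=I.$$
For any vector $u$, the number $u^\top(\Xi_i-I)u$ is the squared norm on $Y_i$ of the functional $b\mapsto u^\top\Pi\sum_{s\ge1}g_sb_{T-s}$. So $\Xi_i$ increases with $i$, and (5) gives $\|G\pi_i\|^2=\eta^\top(\Xi_i-I)\eta$.

Eliminating the *last* input block of $\Gamma_{i+1}$ gives $\det\Gamma_{i+1}=\det(g_0^\top g_0)\det(\Gamma_i+r_i^\top r_i)$. Equivalently, $\det\Phi_{i+1}=\det(g_0^\top g_0)\det\Xi_i$. Now (4) implies $\Xi_{T-1}\preceq\theta\,\Xi_{j-1}$, so
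$$\|G(\pi_{T-1}-\pi_{j-1})\|^2=\eta^\top(\Xi_{T-1}-\Xi_{j-1})\eta\le(\theta-1)(\|\eta\|^2+\|G\xi\|^2)=O(E/\tau).$$

**Step 5: assembly.** With $b$ from Step 3, the input $\tilde\xi=b+\pi_{j-1}$ is $\tau$-localized, and $\|G(\xi-\tilde\xi)\|^2=O(E/\tau)$. Put $f(S)=1-(1-\alpha)\sum_{i<\tau}\alpha^iS^{i+1}$. Then
$$(1-S)x^*=f(S)\xi-(1-\alpha)\alpha^\tau S^{\tau+1}x^*.$$
The image of the last term under $G$ has norm at most $\alpha^\tau\sqrt{1-\alpha}\le\tau^{-1/2}$. The coefficients of $f$ have absolute sum at most $2$. So $\xi^\tau=f(S)\tilde\xi$ has the required properties. □

### 3.3 Regularity of the optimal control

*Proof of Lemma 3.4.* Along the optimal trajectory, define the costate by $p_T=0$ and $p_t=Ap_{t+1}+C^\top y_t$. Optimality says that $x_t+D^\top y_t+B^\top p_{t+1}=0$. Combining this with the dynamics gives
$$\langle h_t,p_t\rangle-\langle h_{t+1},p_{t+1}\rangle=\|x_t\|^2+\|y_t\|^2.\tag{6}$$

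Let $\varphi(u)=u^\top(I-A)u$, which lies in $[0,\|u\|^2]$. If $u'=Au+f$ and $d=u'-u$, then
$$\varphi(u')-\varphi(u)=2\langle f-d,d\rangle+\varphi(d)\le2\|f\|^2-\tfrac12\|d\|^2.$$
Apply this forward in time to $h$ and backward to $p$, and use (6). Writing $v_t=(h_t,p_t)$ and $\Delta v_t=v_{t+1}-v_t$, we obtain
$$\|\Delta v_t\|^2\le\mathcal L(v_t)-\mathcal L(v_{t+1}),\qquad\mathcal L(h,p)=2\varphi(h)-2\varphi(p)+16\langle h,p\rangle.\tag{7}$$
Note that $|\mathcal L(v)|\le10\|v\|^2$. The derivation used only time-invariant linear equations and no boundary condition. So (7) also holds with $\Delta^kv$ in place of $v$.

Define
$$m_k(t)=\prod_{i=1}^k(t+i)(T-k-t+i),\qquad I_k=\sum_{t=0}^{T-k}m_k(t)\|\Delta^kv_t\|^2.$$
We have $m_{k+1}(t)=a_tm_k(t)$ and $m_{k+1}(t-1)=b_tm_k(t)$, where
$$a_t=(t+k+1)(T-k-t),\qquad b_t=t(T-t+1),\qquad a_t-b_t=(k+1)(T-k-2t).$$
Multiply (7) for $\Delta^kv$ by $m_{k+1}(t)$ and sum by parts. The weight vanishes at $t=-1$ and $t=T-k$, so $I_{k+1}\le10(k+1)T\,I_k$. Therefore $I_k\le(10kT)^kI_0$. Also $I_0=O(T^3)$, because $\|x^*\|,\|y\|\le2\sqrt T$.

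Let $\hat v_j$ be the coefficients of $v$ in the orthonormal polynomials on $\{0,\dots,T\}$. Then
$$I_k=\sum_{j\ge k}\frac{(j+k)!}{(j-k)!}\|\hat v_j\|^2.\tag{8}$$
To check this classical identity, note that $\Delta:\ell^2(m_k)\to\ell^2(m_{k+1})$ has adjoint $f\mapsto b_tf(t-1)-a_tf(t)$. The adjoint maps $t^i$ to $(i+2k+2)t^{i+1}$ plus lower terms. So the self-adjoint operator $(\Delta^k)^*\Delta^k$ is triangular on monomials, with diagonal entries $(j+k)!/(j-k)!$. Its eigenvectors are therefore the orthogonal polynomials.

Take $k=\lceil2\Lambda\rceil$ and $N=\lceil\sqrt{40ekT}\rceil$. If $N\ge T$ there is nothing to prove. Otherwise $k\le N/2$, and (8) gives
$$\sum_{j>N}\|\hat v_j\|^2\le(40kT/N^2)^kI_0\le e^{-2\Lambda}I_0.$$
The claim follows, since $x_t^*=-(I+D^\top D)^{-1}(D^\top Ch_t+B^\top p_{t+1})$. □

### 3.4 Hiding a resonance

We return to the setting of Definition 2.1, without merging steps. Put $\sigma=4\pi M/T$, $a_i=1-i\sigma$, and $\mathcal F=\{2\pi j/T:M<j\le2M\}\subset(\sigma/2,\sigma]$. For $\omega\in\mathcal F$, define an integrator and a notch filter:
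$$F=(1-S)^{-1},\qquad W_\omega=\frac{1-2\cos\omega\,S+S^2}{(1-a_1S)(1-a_2S)}.$$
We need four facts.

**(a) Realization.** Partial fractions give $FW_\omega=\sum_{i=0}^2\rho_i(1-a_iS)^{-1}$, where
$$\rho_i=\frac{(1-a_i)^2+2a_i(1-\cos\omega)}{\prod_{j\ne i}(a_i-a_j)}.$$
So $|\rho_0|\le\frac12$, $|\rho_1|\le2$ and $|\rho_2|\le\frac52$. Any map $\sum_{i=0}^2Z_i(1-a_iS)^{-1}$ with $\sum_i\|Z_i\|\le\frac12$ has the normalized symmetric realization
$$A=\operatorname{diag}(a_0I,a_1I,a_2I),\quad B=2[a_0Z_0;a_1Z_1;a_2Z_2],\quad C=\tfrac12[I\ I\ I],\quad D=\textstyle\sum_iZ_i.$$
With $h_0$ the first unit vector, the free response is the constant $\frac12\mathbf 1$ in the first output and zero elsewhere.

**(b) Ringing.** Again by partial fractions, $W_\omega^{-1}\mathbf 1=\kappa_\omega\mathbf 1+\psi_\omega$, where $\psi_\omega(t)=2\operatorname{Re}(\beta_\omega e^{i\omega t})$ and
$$\kappa_\omega=\frac{2\sigma^2}{|1-e^{i\omega}|^2},\qquad\beta_\omega=\frac{(e^{i\omega}-a_1)(e^{i\omega}-a_2)}{(e^{i\omega}-1)(e^{i\omega}-e^{-i\omega})}.$$
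Both have modulus $\Theta(1)$. Applying $1-S$, the impulse response of $W_\omega^{-1}$ is an $O(1)$ spike at time zero plus a sinusoid of amplitude $O(\sigma)$.

**(c) Joint gain.** By (b), $|(W_\omega^{-1}f)_t|^2\lesssim f_t^2+\sigma^2|\sum_{s\le t}e^{-i\omega s}f_s|^2$. Parseval's identity gives
$$\sum_{\omega\in\mathcal F}\|W_\omega^{-1}f\|^2\lesssim(M+\sigma^2T^2)\|f\|^2\lesssim M^2\|f\|^2.$$

**(d) Missing frequencies.** Choose a nonzero real sinusoid $f_\omega$ of each frequency in $\mathcal F$. These are orthogonal. If $\dim U\le M/4$, Bessel's inequality shows that at least $M/2$ of them satisfy $\operatorname{dist}(f_\omega,U)^2\ge\|f_\omega\|^2/2$.

*Proof of Lemma 3.5.* Take $U=FV+\mathbb R\mathbf 1$ and $Q=I$. Superscripts denote channels.

**Bounded inputs.** The sequence $F\psi_\omega$ is a constant plus a sinusoid of amplitude $\Theta(1/\sigma)$. By (d), we can choose $\omega$ with $\operatorname{dist}(F\psi_\omega,U)\gtrsim\sqrt T/\sigma$. Let $R=0$, $L=\sqrt T$ and $0<\eta\le1$, and set
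$$y^1=\tfrac12\mathbf 1-\tfrac14x^1,\qquad y^2=\tfrac1{30}F(W_\omega x^2-\eta x^1).$$
This system is normalized by (a), with the term $-x^1/4$ placed in $D$. The first output rewards saturating $x^1$, and the second then makes $x^2$ oscillate.

The control $(\mathbf 1,\eta W_\omega^{-1}\mathbf 1)$ becomes feasible after division by $1+O(\eta^2)$, and it has $y^2=0$. So $\min J\le T/16+c_2\eta^2T$ for a constant $c_2\ge1$.

Now let $x\in V^2$ be feasible, and put $e=\mathbf 1-x^1\ge0$. Then $J(x)\ge T/16+\|e\|_1/8+\|y^2\|^2$. By (b), $FW_\omega^{-1}e=\kappa_\omega Fe+\psi_\omega*e$, and therefore
$$F\psi_\omega=F(x^2/\eta-\kappa_\omega x^1)+\psi_\omega*e-30\eta^{-1}W_\omega^{-1}y^2.$$
The first term on the right lies in $U$. Young's inequality and (c) give
$$\sqrt T/\sigma\lesssim\sqrt T\,\|e\|_1+M\|y^2\|/\eta.$$
Hence, for a constant $0<c_1\le1$,
$$J(x)\ge T/16+c_1\min\{T/M,\ \eta^2T^3/M^4\}.$$
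Choose $\eta^2=c_1/(2c_2M)$. When $M\le c\sqrt T$ with $c$ small, the minimum equals $T/M$. The excess cost is then at least $c_1T/(2M)$.

**Free inputs.** By (d), choose distinct $\omega_1,\dots,\omega_k$ with $\operatorname{dist}(\psi_{\omega_j},U)^2\gtrsim T$, and write $W_j=W_{\omega_j}$. Only the first $k$ inputs act on the system. For $2\le j\le k$, put
$$u^1=\frac{Fx^1}{30\sqrt k},\qquad u^j=\frac{Fx^j}{30},\qquad y^1=\tfrac12\mathbf 1+W_1u^1,\qquad y^j=W_ju^j-W_1u^1.$$
Each $Z_i$ is a diagonal matrix plus one column, and $\sum_i\|Z_i\|\le10/30$. So (a) applies. Solving for $u$,
$$u^1+\tfrac12W_1^{-1}\mathbf 1=W_1^{-1}y^1,\qquad u^j+\tfrac12W_j^{-1}\mathbf 1=W_j^{-1}(y^j+y^1).$$
If $x\in V^n$, each left side has squared norm $\Omega(T)$. By (c), the squared norms of the right sides sum to $O(M^2\|y\|^2)$. Thus $J(x)\gtrsim kT/M^2$.

On the other hand, take $x^j=-15(1-S)W_j^{-1}\mathbf 1$, multiplied by $\sqrt k$ when $j=1$. This gives $y=0$. By (b), its cost is $O(k(1+\sigma^2T))=O(k)$. For small $c$, this is at most half the lower bound. □

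## 4 Conclusion

Symmetric systems need polylogarithmically many fixed filters for prediction, but polynomially many for control. With one free input, about $\varepsilon^{-1/2}$ filters are needed, until the count saturates near $\sqrt T$. Many free inputs, or just two bounded ones, raise the requirement to about $1/\varepsilon$. Polynomials are nearly optimal in each case. Apart from logarithmic factors, our bounds leave two cases of the bounded problem open: a single input, and accuracy $\varepsilon\ll T^{-1/2}$.

## A The lower bound at high accuracy

**Theorem A.1.** *There are constants $c_3,c_4>0$ with the following property. Let $M$ be an integer with $c_3\sqrt{T\log T}\le M\le c_4T$, and let $\dim V+1\le M/4$. Then in some normalized single-input free instance, every $x\in V$ has excess cost at least $e^{-O(M^2/T)}$.*

To obtain the last claim of Theorem 2.4, take $M$ to be a small multiple of $\min\{T,\sqrt{T\log(1/\varepsilon)}\}$. This is admissible when $c_*$ is large, and the excess cost is then at least $\sqrt\varepsilon>\varepsilon T$.

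*Proof.* We prescribe the closed-loop poles and construct a plant that produces them. Choose a small constant $\beta$, then a large constant $\kappa$, and then $c_4$ small. Put
$$\sigma=8\pi M/T,\qquad a_i=1-i\sigma,\qquad b=1-\beta,\qquad r=1-\kappa\sigma^2.$$
For $\omega=4\pi j/T$ with $M<j\le2M$, define
$$p(\zeta)=\prod_{i=1}^3(1-a_i\zeta),\qquad\chi(\zeta)=(1+2\beta)(1-b\zeta)(1-re^{i\omega}\zeta)(1-re^{-i\omega}\zeta).$$

**The plant.** We first check that $|\chi|>|p|$ on the unit circle. Let $\delta=|1-\zeta|$, so that $|p|\le(\delta+3\sigma)^3$. If $\delta/\sigma$ exceeds a constant depending only on $\beta$, then
$$|\chi|\ge(1+2\beta)\sqrt b\,\delta(\delta-2\sigma)^2>|p|.$$
Otherwise $|p|=O_\beta(\sigma^3)$. One of the last two factors of $\chi$ has modulus at least $r\sin\omega$, and the other at least $1-r$. So $|\chi|\gtrsim\beta\kappa\sigma^3$, which exceeds $|p|$ for large $\kappa$.

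By the Fejér–Riesz theorem, there is a real polynomial $q$ of degree at most three, with no zeros in the closed unit disc, such that
$$q(\zeta)q(1/\zeta)+p(\zeta)p(1/\zeta)=\chi(\zeta)\chi(1/\zeta).\tag{9}$$
For $a\in\{a_1,a_2,a_3\}$, this gives $q(a)q(1/a)=\chi(a)\chi(1/a)$. Both factors on the right have modulus $\Theta(\beta\sigma^2)$. The maximum principle gives $|a^3q(1/a)|\le|q(a)|\le|\chi(a)|$. Hence $|q(1/a_i)|=O(\beta\sigma^2)$, and $\lambda:=q(a_1)/\chi(a_1)$ has modulus $\Theta(1)$.

The plant is $g=q/p$. Its partial-fraction coefficients $\rho_i=q(1/a_i)/\prod_{l\ne i}(1-a_l/a_i)$ are $O(\beta)$. On the circle, $p$ and $\chi$ are both within $O(\beta)$ of $(1-\zeta)^3$, so (9) gives $g(0)^2=q(0)^2=O(\beta)$. Thus
$$A=\operatorname{diag}(a_1,a_2,a_3),\quad B=(2a_i\rho_i)_i,\quad C=\tfrac12[1\ 1\ 1],\quad D=g(0),\quad h_0=(1,0,0)^\top$$
is a normalized realization. We take $Q=1$. The free response has generating function $z=\frac12(1-a_1\zeta)^{-1}$.

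**The optimal control.** Put $x=-\lambda pz/\chi$ and $y=z+gx=(1-\lambda q/\chi)z$. By (9), on the circle,
$$x+\bar gy=\bar fz,\qquad f=(q-\lambda\chi)/p.$$
The analytic part of $\bar fz$ is $f(a_1)z=0$. So $x$ satisfies the infinite-horizon normal equations.

In both $x$ and $y$ the pole at $1/a_1$ cancels. The remaining modes are $b$ and $re^{\pm i\omega}$, which are $\Omega(\sigma)$ apart. Partial fractions give $|y_t|\le T^{O(1)}r^t$ and
$$x_t=\gamma'_\omega b^t+2r^t\operatorname{Re}(\gamma_\omega e^{i\omega t}),\qquad|\gamma_\omega|\gtrsim\sigma.$$
The truncation of $x$ satisfies the horizon-$T$ normal equations up to a residual of norm at most $\|g\|_\infty\|(y_t)_{t\ge T}\|$. The matrix of those equations is at least $I$. Hence $\|x^*-(x_t)_{t<T}\|\le T^{O(1)}r^T$.

**Distance from $V$.** Restrict $V+\mathbb R(b^t)_t$ to $t<T/2$, and multiply by $r^{-t}$. The resulting space has dimension at most $M/4$ and does not depend on $\omega$. Our $M$ sinusoids are orthogonal on this interval. So, as in fact (d), some $\omega$ has $\operatorname{dist}((x_t)_{t<T},V)\gtrsim\sigma r^{T/2}$.

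For large $c_3$, this distance dominates the error $T^{O(1)}r^T$. Every control in $V$ therefore has excess cost at least
$$\operatorname{dist}(x^*,V)^2\gtrsim\sigma^2r^T\ge e^{-O(M^2/T)}.\qquad\square$$
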